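# Gibbs Sampling, Conjugate Priors and Increasing Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Diaconis, Khare and Saloff-Coste bounded the distance to stationarity of a stochastically monotone Markov chain in terms of one increasing eigenfunction. We prove their total variation and Wasserstein bounds together, in a few lines and with the same constants. No coupled chain is constructed. The eigenfunction stays increasing when a test function is added or subtracted, and the chain preserves increasing functions. Their rates for Gibbs samplers with conjugate priors follow.

## 1 Introduction

This note gives a simpler proof of the main result of Diaconis, Khare and Saloff-Coste [3, Theorems 2.1 and 2.2]. The statements are theirs, and only the argument is offered as new.

### 1.1 Background

Explicit convergence rates for the Gibbs sampler are scarce, even with two components. Drift and minorization bounds (surveyed in [6]) apply widely but can be very conservative. Diagonalization gives sharp answers for the special families of [2]. The method of [3] needs only monotonicity and one eigenfunction.

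The proof in [3] extends an argument of Wilson [13]. Two copies of the chain are built from quantile functions and common uniform variables, and are shown to stay ordered. A conditional expectation recursion controls the gap between them, and the coupling inequality turns this into a distance bound. Khare and Mukherjee [7] carried the method to finite partially ordered sets, and Salez [12] related it to curvature. Both obtain an ordered coupling from Strassen's theorem. Every proof of the general result that we know uses such a coupling. For birth and death processes, Chafaï and Joulin [1] prove Lipschitz contraction without coupling, through an intertwining relation.

The idea used here is easiest to see on the integers. If $f$ increases by at least 1 at each step, then $f+1_A$ and $f-1_A$ are increasing, *whatever the set $A$*. Both remain increasing when the kernel is applied $l$ times. Meanwhile the increments of the eigenfunction $f$ shrink by the factor $\lambda^l$, which forces the increments of $x\mapsto K^l(x,A)$ to be at most as large.

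This device has two precedents. The closest is a lemma of Peres, published by Nacu [10] (see also [9, Lemma 22.18]). It perturbs a strictly increasing eigenfunction of a finite reversible chain by a small multiple of another eigenfunction, in order to identify the second eigenvalue. Controlling a function $g$ by requiring $f\pm g$ to be increasing is also Newman's device for covariances of associated variables [11]. What we add is that perturbing by the test functions of a metric yields the full nonasymptotic bounds of [3].

### 1.2 The setting

Let $p_\theta(x)$ be a family of densities with respect to a $\sigma$-finite measure $\mu$, and let $q(d\theta)$ be a prior. Assume that the marginal density $m(x)=\int p_\theta(x)\,q(d\theta)$ is positive and finite, and write $q(d\theta\mid x)=p_\theta(x)q(d\theta)/m(x)$ for the posterior. The Gibbs sampler alternately draws $\theta$ given $x$ and $x$ given $\theta$. Its successive $x$ values form the *$x$-chain*, which has transition density

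$$k(x,x')=\int p_\theta(x')\,q(d\theta\mid x) \tag{1}$$

and stationary density $m$. We use the same letter for a density and its law.

*Example (Geometric/Beta).* Take $p_\theta(j)=\theta(1-\theta)^j$ for $j=0,1,2,\dots$, with a $\mathrm{Beta}(\alpha,\beta)$ prior. This is the leading example of [3].

**Theorem 1.1** *If $\alpha>1$ and $\beta>0$, then for all $j,l\ge0$,*

$$\|k_j^l-m\|_{TV}\le\Big(j+\frac{\beta}{\alpha-1}\Big)\alpha^{-l}.$$

Section 2 states and proves the main theorems, and can be read alone. Section 3 checks monotonicity for the $x$-chain. Section 4 treats conjugate priors and proves Theorem 1.1.

## 2 Monotone Chains

Throughout, "increasing" means nondecreasing. Let $K$ be a Markov kernel from one subset of $\mathbb R$ to another, each carrying its Borel sets. Write $K_x=K(x,\cdot)$ and $Kh(x)=\int h\,dK_x$. The kernel is *stochastically monotone* if $K(x,(y,\infty))$ is increasing in $x$ for every real $y$. We use this in its familiar equivalent form:

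$$h\text{ increasing and integrable for every }K_x\quad\Longrightarrow\quad Kh\text{ increasing}. \tag{2}$$

Indeed, each level set $\{h>t\}$ is the trace of an upper half-line, and a closed half-line is a decreasing limit of open ones. So for $x<x'$,

$$Kh(x')-Kh(x)=\int_{-\infty}^{\infty}\big[K(x',\{h>t\})-K(x,\{h>t\})\big]\,dt\ge0 .$$

For the converse, take $h=1_{(y,\infty)}$.

The two distances have the common form

$$\sup_\phi|P(\phi)-Q(\phi)|. \tag{3}$$

For $\|P-Q\|_{TV}$, the test functions $\phi$ are the indicators of Borel sets. For the $L^1$ Wasserstein distance $d_W(P,Q)$, they are the bounded 1-Lipschitz functions (see [5], or Remark 2 below).

### 2.1 The two convergence theorems

Let $K$ be a stochastically monotone kernel on $\mathcal X\subseteq\mathbb R$ with stationary distribution $\pi$, and let $Z\sim\pi$. Suppose that $f:\mathcal X\to\mathbb R$ is integrable for every $K_x$ and satisfies

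$$Kf=\lambda f+\eta\qquad\text{for some }\lambda\in(0,1),\ \eta\in\mathbb R. \tag{4}$$

**Theorem 2.1** *Let $c>0$ be such that $f(y)-f(x)\ge c$ for all $x<y$ in $\mathcal X$. Then for all $x\in\mathcal X$ and $l\ge0$,*

$$\|K_x^l-\pi\|_{TV}\le c^{-1}\lambda^l\,\mathbf E|f(Z)-f(x)|.$$

**Theorem 2.2** *Let $c>0$ be such that $f(y)-f(x)\ge c\,(y-x)$ for all $x<y$ in $\mathcal X$. Then for all $x\in\mathcal X$ and $l\ge0$,*

$$d_W(K_x^l,\pi)\le c^{-1}\lambda^l\,\mathbf E|f(Z)-f(x)|.$$

*Remarks* 1. The largest admissible $c$ is the constant of [3] in each theorem. Ergodicity is assumed there but is not needed.

2. In [3], $d_W$ is given both as $\inf\mathbf E|X-Y|$ over $X\sim P$, $Y\sim Q$ and as a supremum over all 1-Lipschitz functions. It is standard that these agree with each other and with (3). For completeness, here is the reason. Every integrable 1-Lipschitz $\phi$ satisfies $|P(\phi)-Q(\phi)|\le\mathbf E|X-Y|$. Conversely, let $F,G$ be the distribution functions of $P,Q$, and put

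$$\phi_n(x)=\int_{-\infty}^x 1_{[-n,n]}(t)\,\mathrm{sgn}\big(G(t)-F(t)\big)\,dt .$$

This function is bounded and 1-Lipschitz, and $P(\phi_n)-Q(\phi_n)=\int_{-n}^n|F-G|\,dt$ by Fubini's theorem. As $n\to\infty$ this tends to the area between the graphs of $F$ and $G$. That area is $\mathbf E|F^{-1}(U)-G^{-1}(U)|$ with $U$ uniform on $(0,1)$, so it is at least the infimum.

### 2.2 Proof of both theorems

Let $\phi$ be an indicator for Theorem 2.1, or a bounded 1-Lipschitz function for Theorem 2.2. We claim that for every $l\ge0$,

$$\lambda^lf+cK^l\phi\quad\text{and}\quad\lambda^lf-cK^l\phi\quad\text{are increasing.} \tag{5}$$

For $l=0$ this holds because $c|\phi(y)-\phi(x)|\le f(y)-f(x)$ when $x<y$. By (4), applying $K$ to the two functions in (5) replaces $l$ by $l+1$ and adds the constant $\lambda^l\eta$. So (2) gives the claim by induction.

Written out, (5) says that

$$c\,|K^l\phi(x)-K^l\phi(z)|\le\lambda^l|f(x)-f(z)|\qquad\text{for all }x,z\in\mathcal X. \tag{6}$$

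By stationarity $\pi(\phi)=\mathbf E\,K^l\phi(Z)$, and hence

$$|K^l\phi(x)-\pi(\phi)|\le\mathbf E|K^l\phi(x)-K^l\phi(Z)|\le c^{-1}\lambda^l\,\mathbf E|f(x)-f(Z)|.$$

Take the supremum over $\phi$. $\square$

*Remarks* 1. Of the steps in [3], only the final averaging remains. The induction (5) replaces the construction of the bivariate chain, the check of its marginals and ordering, the recursion for the gap, and the coupling inequality.

2. The induction never uses that the order is total. Let $\mathcal X$ be any measurable space with a partial order, and take (2), for measurable $h$, as the definition of monotonicity. If $f$ satisfies (4) and $f(y)-f(x)\ge c$ whenever $x\prec y$, then (5) gives

$$\|K_x^l-K_y^l\|_{TV}\le c^{-1}\lambda^l\big(f(y)-f(x)\big)\qquad\text{for }x\preceq y.$$

For finite $\mathcal X$ this is the key estimate in [7, Theorem 2.1]. The upper bound there follows by the triangle inequality and averaging. Thus Strassen's theorem can be dropped from that proof.

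3. Condition (4) may be weakened to "$\lambda f-Kf$ is increasing", which is the condition studied for finite chains in [12]. In the induction, add $\lambda^l(\lambda f-Kf)$ after applying $K$.

## 3 Likelihood Ratios and Monotonicity

In [3, Theorem 3.1], monotonicity of the $x$-chain is derived from the composition formula for totally positive kernels. Since property (2) is plainly stable under composition, it is enough to treat each half-step. This is the classical monotone likelihood ratio argument [8, Section 3.4].

**Proposition 3.1** *Suppose that $x$ and $\theta$ are real and that*

$$p_\theta(x)\,p_{\theta'}(x')\ge p_\theta(x')\,p_{\theta'}(x)\qquad\text{for }x<x',\ \theta<\theta'. \tag{7}$$

*Then, for any prior, the kernels $\theta\mapsto p_\theta$ and $x\mapsto q(\cdot\mid x)$ are stochastically monotone, and so is the $x$-chain.*

*Proof* Let $r,s$ be probability densities for a common measure, with $r(u)s(v)\ge r(v)s(u)$ whenever $u<v$. Let $a$ and $b$ be the masses they give to $(y,\infty)$. Integrating over $u\le y<v$ gives $(1-a)b\ge a(1-b)$, that is, $b\ge a$.

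By (7), this applies to $p_\theta$ and $p_{\theta'}$. It also applies to the posterior densities $p_\theta(x)/m(x)$ and $p_\theta(x')/m(x')$, taken with respect to $q$. Both half-steps therefore preserve bounded increasing functions, and so does their composition (1). $\square$

## 4 Conjugate Prior Examples

### 4.1 Natural exponential families

Let $\mu$ have support $\mathcal X\subseteq\mathbb R$, and set $M(\theta)=\log\int e^{\theta x}\mu(dx)$. Assume that $\Theta=\{M<\infty\}$ is nonempty and open. Fix $n_0>0$ and a point $x^*$ interior to the convex hull of $\mathcal X$. Put

$$p_\theta(x)=e^{\theta x-M(\theta)},\qquad q(d\theta)\propto e^{n_0x^*\theta-n_0M(\theta)}\,d\theta\quad\text{on }\Theta.$$

As in [3], the eigenfunction comes from a result of Diaconis and Ylvisaker [4, Theorems 1 and 2]: *under these assumptions $q$ can be normalized, and $M'(\theta)=\mathbf E_\theta X$ is $q$-integrable with mean $x^*$.*

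**Corollary 4.1** *Let $\lambda=1/(n_0+1)$ and $Z\sim m$. For all $x\in\mathcal X$ and $l\ge0$,*

$$\lambda^l|x-x^*|\le d_W(k_x^l,m)\le\lambda^l\,\mathbf E|Z-x|.$$

*If $\mathcal X\subseteq\mathbb Z$, the upper bound also holds for $\|k_x^l-m\|_{TV}$. If $\mathcal X\subseteq[0,\infty)$, then $\mathbf E|Z-x|\le x+x^*$.*

*Proof* Condition (7) reads $e^{(\theta'-\theta)(x'-x)}\ge1$, so Proposition 3.1 applies. The functions $x\pm|x|$ are increasing, hence so are $M'(\theta)\pm\mathbf E_\theta|X|$. It follows that $\mathbf E_\theta|X|\le|M'(\theta)|+\text{const}$. Under any conjugate prior, then, $X$ is integrable and its mean may be computed by conditioning on $\theta$.

In particular $\mathbf EZ=x^*$, which gives the last assertion. The posterior is conjugate, with parameters $n_0+1$ and $(n_0x^*+x)/(n_0+1)$, so $k_x$ has mean $x^*+\lambda(x-x^*)$. Theorems 2.1 and 2.2 with $f(x)=x$ and $c=1$ now give the upper bounds.

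Since $d_W(k_x^l,m)$ is finite, $k_x^l$ has a finite mean. By iteration this mean is $x^*+\lambda^l(x-x^*)$. The lower bound follows because $d_W$ is at least the absolute difference of the means. $\square$

*Remark* Corollary 4.1(b) of [3] has $|x|+|x^*|$ in place of $\mathbf E|Z-x|$ for arbitrary support. That form can fail when $Z$ takes both signs. For the $N(\theta,1)$ model with a $N(0,1)$ prior and $x=0$, it would give distance zero, whereas $k_0=N(0,3/2)$ and $m=N(0,2)$. The main theorems of [3] are unaffected.

### 4.2 The Geometric/Beta chain

*Proof of Theorem 1.1* Here the hypotheses of Theorem 2.1 can be checked by hand. The posterior is $\mathrm{Beta}(\alpha+1,\beta+j)$, so

$$k_j\big(\{n,n+1,\dots\}\big)=\mathbf E\big[(1-\theta)^n\mid j\big]=\prod_{i=0}^{n-1}\frac{\beta+j+i}{\alpha+1+\beta+j+i}.$$

Each factor increases with $j$, so the chain is stochastically monotone.

The mean of $p_\theta$ is $(1-\theta)/\theta$. Under $\mathrm{Beta}(a,b)$ with $a>1$, this has expectation $b/(a-1)$. Hence $k_j$ has mean $(\beta+j)/\alpha$, and $Z\sim m$ has mean $\beta/(\alpha-1)$. Theorem 2.1 with $f(j)=j$, $c=1$ and $\lambda=1/\alpha$ gives

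$$\|k_j^l-m\|_{TV}\le\alpha^{-l}\,\mathbf E|Z-j|\le\Big(j+\frac{\beta}{\alpha-1}\Big)\alpha^{-l}.\qquad\square$$
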